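# Solving the pallet loading problem to within a constant number of boxes on pallets of bounded aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pallet Loading Problem (PLP) asks for the largest number of identical $a\times b$ boxes that fit orthogonally on an $X\times Y$ pallet, where $X\ge Y$. We give an algorithm, polynomial in the binary length of the input, that returns an upper bound and a compactly described placement differing by at most $C\,X/Y$ boxes. The constant $C$ is large but absolute. On pallets of bounded aspect ratio the error is therefore bounded, whatever the number of boxes and whatever their shape. The upper bound is Barnes' bound on at most two relaxed instances. The proof shows that, when both box orientations fit, the minimum waste is the value of a three-constraint linear program plus Barnes' term, up to the area of $O(X/Y)$ boxes. We also show that our bound is missed on a positive proportion of large pallets when $a/b$ is a quadratic irrational.

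*Keywords:* Packing; Pallet loading; Additive approximation; Continued fractions

An instance $(X,Y,a,b)$ of PLP consists of a pallet with sides $X\ge Y$ and a box with sides $a\ge b$. A placement is a set of non-overlapping copies of the box inside the pallet, each in one of the two axis-parallel orientations. We write $N$ for the largest size of a placement. The dimensions are integers when we discuss running times and arbitrary positive reals otherwise. If $Y<a$, then $N=\lfloor X/a\rfloor\lfloor Y/b\rfloor$, so we assume $Y\ge a$.

Martins and Dell (2008) solve all 3,080,730 equivalence classes of instances with area ratio below 101. On every one of them, their G5-heuristic comes within one box of an easily computed bound. A finite computation cannot tell whether this is a feature of PLP or only of small instances. Simple patterns can lose a number of boxes proportional to the perimeter of the pallet, and PLP is not even known to be in NP.

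This paper proves that a bounded gap persists at every size, as long as the pallet does not become arbitrarily elongated. We define a bound $U$, computable in polynomial time, and show that every instance satisfies

$$U-C\,\frac XY\ \le\ N\ \le\ U$$

with an absolute constant $C$. A placement attaining the left side can also be described in polynomial time. The usual test sets impose $X/Y\le2$, and under that condition the error is at most $2C$ boxes. To our knowledge, no earlier polynomial or pseudo-polynomial method has a proven error independent of both the pallet size and the box, even for square pallets.

## 1. Partitions, columns, and layers

We scale so that $b=1$. Constants in $O(\cdot)$ are absolute, except in Section 9. The *waste* of a placement is its uncovered area, and $W=XY-aN$ is the minimum waste. An *H-box* has its side $a$ horizontal, and a *V-box* has it vertical. A *homogeneous block* is a rectangular grid of boxes with one orientation.

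A *partition* of a length $Z$ is a pair $(i,j)$ of non-negative integers with $ia+j\le Z$. Its *slack* is $Z-ia-j$. It is *efficient* if the slack is less than 1, and *perfect* if the slack is 0.

A *column* is a vertical stack of aligned boxes with one orientation. A *layer* is a set of columns standing side by side, in which all H-columns have one height and all V-columns have one height. We call the higher kind *tall* and the other kind *short*. In a tie, the H-columns are short. The columns of a layer need not stand at the same level.

**Lemma 1.** *Suppose the columns of a layer have widths at most $w$ and total width at most $X$, and the tall ones have total width $v$. Take $m$ non-overlapping intervals in $[0,X]$ with total length at least $v+2mw$. Then the columns can be arranged in $[0,X]$ so that each tall column lies within one of the intervals.*

**Proof.** Work from left to right with an unlimited supply of short columns. Lay a tall column whenever it fits within an interval, and a short one otherwise. While tall columns remain, they cover all but at most $2w$ of each interval passed, so all of them are laid. If too many short columns were used, delete the surplus. If too few were used, append the others. □

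**Lemma 2.** *Let $p,q$ be coprime with $|qa-p|\le1/q$, and let $Z$ be real. Among any $q$ consecutive integers $i$, there is one for which $Z-ia$ has fractional part at most $2/q$. The same holds for $Z+ia$.*

**Proof.** With $p/q$ in place of $a$, the $q$ points are equally spaced modulo 1. Relative to the first point, restoring $a$ moves the others in a common direction by at most $1/q$. □

## 2. Earlier heuristics and bounds

The most successful heuristics divide the pallet recursively into rectangles or L-shapes (Scheithauer and Terno, 1996; Morabito and Morales, 1998; Lins et al., 2003; Birgin et al., 2010). The evidence for their quality is computational. Tarnowski et al. (1994) find a best guillotine pattern in polynomial time, but such a pattern need not be optimal. Larger instances have been settled individually, for example by Friedrich (2026) with a computer-assisted certificate.

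Letchford and Amaral (2001) compare the known upper bounds. We need two known facts, and include their short proofs because we use them with real dimensions.

Let $r$ and $s$ be the remainders of $X$ and $Y$ modulo $a$, and put

$$\beta(X,Y;a)=\min\{rs,\ (a-r)(a-s)\}=a^2\beta(X/a,Y/a;1).$$

The function $\beta(\cdot,\cdot\,;1)$ is periodic and 1-Lipschitz in each variable. We abbreviate $\beta(X,Y;a)$ to $\beta$.

**Lemma 3** (Barnes, 1979). *Every placement of boxes having a side of length $a$ has waste at least $\beta$.*

**Proof.** For generic $(x,y)\in(0,a)^2$, let $h(x,y)$ count the uncovered points of $(x,y)+a\mathbb Z^2$ in the pallet. The waste is $\iint h$. The number of lattice points in an H-box depends only on $y$, and the number in a V-box depends only on $x$. Hence, for $x_1<r<x_2$ and $y_1<s<y_2$,

$$h(x_1,y_1)+h(x_2,y_2)-h(x_1,y_2)-h(x_2,y_1)=1.$$

The means of $h$ on $[0,r]\times[0,s]$ and on $[r,a]\times[s,a]$ therefore sum to at least 1. □

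Barnes uses such bounds to solve PLP for a fixed integer box on all sufficiently large pallets. The required size depends on the box, so that result gives no guarantee that is uniform over boxes.

The second fact underlies the equivalence classes of Dowsland (1984) and the Relaxed Class bound of Martins and Dell (2008). For real $\lambda$, define

$$Z_\lambda=\max\{\,i(a+\lambda)+j:\ (i,j)\text{ is a partition of }Z\,\}.$$

**Lemma 4.** *If $a+\lambda>0$, then*

$$N\le B(\lambda):=\frac{X_\lambda Y_\lambda-\beta(X_\lambda,Y_\lambda;a+\lambda)}{a+\lambda}.$$

**Proof.** The map $x\mapsto x_\lambda$ is non-decreasing, with $(x+a)_\lambda\ge x_\lambda+a+\lambda$ and $(x+1)_\lambda\ge x_\lambda+1$. Move the lower left corner of each box from $(x,y)$ to $(x_\lambda,y_\lambda)$, and change its side $a$ to $a+\lambda$. This gives a placement on the $X_\lambda\times Y_\lambda$ pallet, to which Lemma 3 applies. □

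## 3. A bound based on a balanced relaxed class

Index the efficient partitions $(i,j)$ of $X$ by $i$, with slack $\varphi(i)$. Index the efficient partitions $(k,l)$ of $Y$ by $k$, with slack $\psi(k)$. Minimizing over probability distributions for $i$ and $k$, define

$$S(\sigma)=\min\Big\{\,Y\,\mathbb E\varphi(i)+X\,\mathbb E\psi(k):\ \ \frac{a\,\mathbb Ei}{X}+\frac{a\,\mathbb Ek}{Y}=1+\sigma\Big\},\tag{1}$$

and let $S=S(0)$. Here $i$ represents the number of H-boxes on a horizontal line, and $k$ the number of V-boxes on a vertical line. For $\sigma=0$, the constraint says that the shares of the two orientations sum to one. The program is related to that of Isermann (1987), but it adds the slack of the two directions.

The function $S(\sigma)$ is convex and non-negative. The program is feasible at $\sigma=0$, because each share can be zero and can exceed $1/2$. Thus $S\le X+Y$.

Since $X-X_\lambda=\min_i(\varphi(i)-\lambda i)$, linear programming duality gives

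$$S=\max_\lambda G(\lambda),\qquad G(\lambda)=Y(X-X_\lambda)+X(Y-Y_\lambda)+\frac{\lambda XY}{a}.$$

Let $\lambda^*$ be a maximizer. We define the *Balanced Relaxed Class (BRC) Bound* as

$$U=\big\lfloor\min\{B(0),B(\lambda^*)\}\big\rfloor,$$

where $B(\lambda^*)$ is omitted if $Y<8a$. The next lemma shows, in particular, that $a+\lambda^*>0$ whenever this term is used. Hence $N\le U$.

**Lemma 5.** *If $Y\ge8a$, then $|\lambda^*|\le3a/Y$ and*

$$aB(\lambda^*)=XY-S-\beta+O(aX/Y).$$

**Proof.** For $\lambda<0$, the choice $i=k=0$ gives $G(\lambda)\le X+Y-|\lambda|XY/a$. For $\lambda>0$, the largest $i$ and $k$ give $G(\lambda)\le X+Y-\frac34\lambda XY/a$. As $G(\lambda^*)\ge0$, the first claim follows.

For any $|\lambda|\le3/8$, write $\eta=\lambda/a$, $c=X-X_\lambda$ and $d=Y-Y_\lambda$. Direct expansion gives

$$\frac{X_\lambda Y_\lambda}{1+\eta}=XY-G(\lambda)+\frac{\eta G(\lambda)+cd}{1+\eta},\qquad \frac{X_\lambda}{a+\lambda}-\frac Xa=-\frac{c+\eta X}{a+\lambda},$$

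with a corresponding identity for $Y$. The Lipschitz property of $\beta$ now yields

$$aB(\lambda)=XY-G(\lambda)-\beta+O\big(|\eta G(\lambda)|+|cd|+a(|c|+|d|+|\eta|X)\big).\tag{2}$$

At $\lambda^*$ we have $|\eta|\le3/Y$, $|c|\le1+3X/Y$, $|d|\le4$ and $0\le G\le2X$. The error in (2) is then $O(aX/Y)$. □

It remains to build a placement with waste close to $S+\beta$. Sections 4 and 5 account for $\beta$, and Section 6 accounts for $S$.

## 4. The leveling pattern

We begin with a five-block pattern whose central block is empty.

**Lemma 6.** *A pallet with both sides at least $a$ can be divided into a hole of area $\beta$ and four rectangles, possibly degenerate, each with a side that is a multiple of $a$. Their widths are within $a$ of $X/2$, and their heights are within $a$ of $Y/2$.*

**Proof.** Write $X=Ma+r$ and $Y=Ka+s$, rounding both quotients down or both up so that $rs=\beta$. Round down in a tie. If we round up, then $M,K\ge2$. With $x=\lfloor M/2\rfloor a$ and $y=\lfloor K/2\rfloor a$, take

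$$[0,x]\times[0,y+s],\quad [x,X]\times[0,y],\quad [x+r,X]\times[y,Y],\quad [0,x+r]\times[y+s,Y].$$

These do not overlap, because $r$ and $s$ have the same sign. □

In the rest of this section the box is $p\times q$, for coprime integers $p\ge q$, and the pallet has integer sides. Every integer of size at least $pq$ is a non-negative integer combination of $p$ and $q$. So a rectangle with one side divisible by $pq$ and the other at least $pq$ can be filled exactly by two homogeneous blocks.

The next lemma is the main construction. It stacks layers whose two column heights differ by geometrically decreasing amounts. Each stage corrects the unevenness left by the previous one, and the losses form a convergent series.

**Lemma 7.** *There is an absolute constant $C'$ such that every integer rectangle with both sides at least $C'pq$, one of them divisible by $p$, has a placement with waste $O(pq)$.*

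**Proof.** In this proof $X$ is the side divisible by $p$, and it need not be the longer side. Let $A$ be a large absolute integer. After removing an exactly filled rectangle whose width is a multiple of $pq$, we may assume

$$X=w+2Apq,\qquad 0\le w<pq,\qquad p\mid w.$$

Every layer will have $Ap$ V-columns and $Aq+w/p$ H-columns. These fill the width exactly, and each kind takes between one third and two thirds of it.

*Column heights.* A pair $(k,l)$ specifies V-columns of $k$ boxes and H-columns of $l$ boxes. Call $|kp-lq|$ its *difference*.

Let $l_j/k_j$ be the continued fraction convergents of $p/q$, starting from $(k_{-1},l_{-1})=(0,1)$. Their differences $d_j$ are the remainders of Euclid's algorithm, with $d_{-1}=q$ and last non-zero value 1. With $\alpha_j=\lfloor d_{j-1}/d_j\rfloor$, we have $k_{j+1}=\alpha_jk_j+k_{j-1}$.

List first the pair $(0,1)$. Then, for each $j\ge0$ with $d_j>0$, list the group of pairs $2^u(k_j,l_j)$ with $1\le2^u\le\alpha_j$, in decreasing order of $u$. The differences $q=e_1\ge\dots\ge e_T=1$ of the listed pairs satisfy

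$$e_{t+1}\ge e_t/2,\qquad e_{t+3}\le e_t/2.\tag{3}$$

The first inequality is clear within a group. It holds between groups because the largest $u$ has $2^{u+1}>d_{j-1}/d_j$. For the second, any step within a group halves the difference. Three steps without such a step pass from some $d_{j-1}$ through $d_{j+1}\le d_{j-1}/2$.

The listed values of $k$ sum to at most $2\sum_j(k_{j+1}-k_{j-1})\le4q$. *Stage $t$* consists of eight layers built from the $t$-th pair, with column heights $h_t$ and $h_t+e_t$. Since $h_t\le kp$, all stages together have height $O(pq)$.

Let $v_t$ be the total width of the tall columns in one layer of stage $t$, and put

$$\mu_t=1200\,t^2p,\qquad \rho_t=(v_t+\mu_t)/X.$$

By (3), $T^2=O(q)$. We can therefore fix $A$ so that $1/4\le\rho_t\le3/4$ for all $t$.

*The floor.* The layers will rest on a step function $F$ with mean

$$\bar F=Y-1-8\sum_t(h_t+\rho_te_t).$$

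On $[0,w]$, let $F$ be a multiple of $q$ within $q$ of $\bar F$. On $[w,X]$, let $F$ be the constant that gives the required mean. Then $|F-\bar F|\le q$, and $F\ge pq$ if $C'$ is large.

H-boxes fill the region under $F$ on $[0,w]$ exactly. On $[w,X]$ we fill exactly up to height $\lfloor F\rfloor$. The waste under $F$ is at most $X$.

*Reserved sets.* We give each layer of stage $t$ a set of length $\rho_tX$ in which tall columns may stand. Put $f_0=F-\bar F$. Suppose that $f_{t-1}$ is a step function with mean zero and $|f_{t-1}|\le2e_t$. The function

$$8\rho_t-f_{t-1}(x)/e_t$$

has values in $[0,8]$ and mean $8\rho_t$. Round it up to the left of some point and down to the right of that point. By continuity, the point can be chosen so that the resulting integer-valued function $z_t$ still has mean $8\rho_t$. Then

$$f_t=f_{t-1}+e_t(z_t-8\rho_t)$$

has mean zero and satisfies $|f_t|\le e_t$. By (3), the induction continues. At the end,

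$$F(x)+\sum_t\big(8h_t+e_tz_t(x)\big)=Y-1+f_T(x)\le Y.\tag{4}$$

For each $z\in\{0,\dots,8\}$, cut the set $\{z_t=z\}$ into eight parts of equal length, using at most seven points. Reserve part $u$ in layers $u,u+1,\dots,u+z-1$ of the stage, with indices taken modulo 8. Each point $x$ is then reserved in exactly $z_t(x)$ layers, and each layer has reserved length $\rho_tX$.

A stage introduces at most 64 cut points. Together with $w$, the cut points of stages $1,\dots,t$ divide $[0,X]$ into at most $66t$ intervals, which we call *$t$-cells*. The floor is constant on each $t$-cell, and every reserved set of stages $1,\dots,t$ is a union of $t$-cells.

*Placing the columns.* In a layer of stage $t$, trim $8tp$ from both ends of every reserved $t$-cell. Since $66t(16tp+2p)\le\mu_t$, Lemma 1 arranges the layer with all its tall columns in the trimmed cells. Take the layers in order, and lower each column vertically until it meets the previous layer or the floor. Columns of height zero are treated like the others.

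The top of any column is then the top of a chain of columns that starts on the floor. The chain has one column from each layer up to that one, and each rests on the preceding column. If the chain has no tall column, its height is at most $Y$ by (4), applied where it touches the floor.

Otherwise, let its last tall column belong to stage $t$. Fewer than $8t$ columns precede this one, and each has width at most $p$. Because of the trimming, all of them lie in the same $t$-cell as the last tall column. For a point $x$ of that cell, the chain starts at height $F(x)$, and each of its tall columns is in a layer that reserves $x$. By (4), the chain again has height at most $Y$. The placement is therefore feasible.

*Waste.* A layer of stage $t$ covers area $h_tX+e_t(\rho_tX-\mu_t)$. By the choice of $\bar F$ and by (3), the total waste is at most

$$2X+8\sum_te_t\mu_t=O(pq)+O\Big(pq\sum_{t\ge1}t^22^{-t/3}\Big)=O(pq).\qquad\square$$

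Applying Lemma 7 to the four rectangles of Lemma 6, with $p$ in the role of $a$, gives the following.

**Corollary 1.** *There is an absolute constant $C_0\ge2$ such that every integer pallet with sides at least $C_0pq$ has a placement of $p\times q$ boxes with waste at most $\beta(X,Y;p)+O(pq)$.*

## 5. Strips with a perfect partition

We return to the $a\times1$ box. Let $p\ge q$ be coprime, and write

$$g=qa,\qquad \delta=qa-p.$$

Assume $|\delta|\le1/q$. Then $g/2\le p\le2g$.

**Lemma 8.** *If $X,Y\ge3C_0g$ and $Y$ has a perfect partition, there is a placement with waste at most $\beta+O(Y/q)$.*

**Proof.** Write $Y=ka+l$. If $X>(3C_0+2)g$, use Lemma 2 to choose $i\ge0$ such that $ia$ has fractional part at most $2/q$ and

$$3C_0g\le X-ia\le(3C_0+2)g.$$

Fill an $ia\times Y$ rectangle with $l$ rows of H-boxes and $k$ rows of V-boxes. This wastes at most $2Y/q$, and removing the rectangle does not change $\beta$. We may thus assume $X=O(g)$.

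Let $\tau=\max\{1/q,a/p\}$, so that $\tau\le2/q$. A box fits in a $p\tau\times q\tau$ rectangle and leaves a fraction $O(|\delta|/p)$ of it empty. The integers $X'=\lfloor X/\tau\rfloor$ and $Y'=\lfloor Y/\tau\rfloor$ are at least $C_0pq$. Scaling Corollary 1 by $\tau$ gives a placement with waste at most

$$\tau(X+Y)+O(XY|\delta|/p)+O(\tau^2pq)+(p\tau)^2\beta(X'/p,Y'/p;1).$$

The first three terms are $O(Y/q)$, since $X=O(p)$ and $Y/q\ge a$. For the last term, note that $|p\tau-a|\le|\delta|/q$. Hence $X'/p$ and $Y'/p$ differ from $X/a$ and $Y/a$ by $O(1/p+Y/(qa^2))$. By the Lipschitz property, the last term is $\beta+O(Y/q)$. □

## 6. The wrap-around band

In this section a V-column has $q$ boxes and height $g$, and an H-column has $p$ boxes and height $p$. Put $h=\max\{p,g\}$, so that short columns have height $h-|\delta|$. A partition $(i,j)$ of $X$ defines a layer with $i$ H-columns and $j$ V-columns.

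We arrange the short columns along diagonals, as the hollow blocks of Martins and Dell (2008) and the diagonal patterns of Nelissen (1993) arrange one orientation. To avoid divisibility conditions, we let the diagonals wrap around the pallet, following the scheduling rule of McNaughton (1959).

**Lemma 9.** *Take $K$ such layers, and let $u_r$ be the total width of the short columns in layer $r$. If $m\ge0$ is an integer and $\sum_r(u_r-4a)\ge mX$, then the layers fit in a rectangle of width $X$ and height $Kh-m|\delta|$.*

**Proof.** Select some of the layers, number them $0,1,\dots$, and give them lengths $0<w_r\le u_r-4a$ summing to $mX$. Put $s_r=w_0+\dots+w_{r-1}$. The *core* of layer $r$ is the interval $[s_r,s_{r+1})$ reduced modulo $X$.

The complement of a core consists of at most two intervals and has length at least $X-u_r+4a$. By Lemma 1, the tall columns of the layer can be put in these intervals.

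Let $\nu_r(x)$ count the cores of layers $0,\dots,r-1$ that contain $x$. This function is constant on $(0,X)$, except for a drop of 1 at $s_r\bmod X$. We claim that these layers fit under the profile

$$P_r(x)=rh-|\delta|\nu_r(x).$$

This is trivial for $r=0$. Stand each column of layer $r$ at the maximum of $P_r$ over its open horizontal range. There are three cases.

- A tall column avoids both the core and the drop. On its range, $\nu_r$ is constant and equals $\nu_{r+1}$, so its top is at $P_{r+1}$.
- A short column that avoids the drop has its top at or below $P_{r+1}$, because $\nu_{r+1}\le\nu_r+1$.
- A short column containing the drop has its top at $(r+1)h-|\delta|(\nu+1)$, where $\nu$ is the value of $\nu_r$ to the right of the drop. On that side, $\nu_{r+1}\le\nu+1$. The part to the left is outside the core, since $w_r\le X-4a$, so there $\nu_{r+1}=\nu_r=\nu+1$.

This proves the claim. All the cores together cover each point $m$ times, so the final profile is flat. Put the unselected layers on top, allowing height $h$ for each. □

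## 7. Performance of the BRC bound

Let $C_1=4C_0$. If $Y\ge C_1a$, let $p/q$ be the last continued fraction convergent of $a$ with $q\le Y/(C_1a)$. Either $\delta=0$, or $|\delta|$ is at most the reciprocal of the next denominator. Thus $p\ge q$ and

$$|\delta|\le\min\{1/q,\ C_1a/Y\}.\tag{5}$$

If $Y<C_1a$, put $q=1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all real $X\ge Y\ge a\ge b=1$,*

$$|W-S-\beta|\le Ca\,\frac XY\qquad\text{and}\qquad 0\le U-N\le C\min\Big\{\frac XY,\ \frac{Y}{aq}\Big\}.$$

**Proof.** Write $\kappa=X/Y$. If $Y\ge8a$, Lemmas 4 and 5 give $W\ge S+\beta-O(\kappa a)$. If $Y<8a$, the same inequality follows from Lemma 3, because $S\le2X\le16\kappa a$. The remaining inequalities come from two placements.

*First placement.* The lengths $X_0$ and $Y_0$, which are $X_\lambda$ and $Y_\lambda$ at $\lambda=0$, have perfect partitions. They are at least $a$ and are within 1 of $X$ and $Y$. We claim that the $X_0\times Y_0$ pallet has a placement with waste at most

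$$\beta(X_0,Y_0;a)+O(Y/q).$$

For $Y\ge C_1a$, this is Lemma 8. For $Y<C_1a$, use a perfect partition of $Y_0$ to fill a length divisible by $a$ with rows, leaving a length in $[a,2a)$. Divide the remainder by Lemma 6. Fill each of its four rectangles with one homogeneous block that exactly spans the side divisible by $a$. Apart from the hole, the waste is $O(a)$, which proves the claim.

It follows that $N\ge B(0)-O(Y/(aq))$. Since $XY-X_0Y_0\le G(0)\le S$, it also follows that $W\le S+\beta+O(Y/q)$.

We will choose absolute constants $C_2$ and $C_3$, in this order, both sufficiently large. If $Y<C_3qa$, the two inequalities just proved give the theorem. So assume $Y\ge C_3g$. By Lemma 5, it suffices to find a placement with waste at most $S+\beta+O(\kappa a)$.

*Choosing the partitions.* Apply Lemma 2 to the $q$ smallest and the $q$ largest values of $i$. This gives partitions of $X$ with slack at most $2/q$, one with $ai/X\le1/4$ and one with $ai/X\ge3/4$. The same holds for $Y$. Hence $S(\pm1/2)\le2(X+Y)/q$.

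Put $\sigma=C_2g/Y\le1/2$. In what follows, take the upper sign if $\delta\ge0$ and the lower sign if $\delta<0$. By convexity,

$$S(\pm\sigma)\le S+4\sigma(X+Y)/q=S+O(\kappa a).\tag{6}$$

Program (1) has three equality constraints, including the two that normalize the distributions. A basic optimal solution for $S(\pm\sigma)$ therefore uses a single partition on one side of the pallet and at most two on the other.

Transpose the pallet, if necessary, so that the single partition $(k,l)$ belongs to the height. For the rest of the proof, $X$ denotes the width and $Y$ the height, in either order of size, and $n=\min\{X,Y\}$. Then

$$\sigma=C_2g/n,\qquad |\delta|\le C_1a/n,\qquad XY/n^2=\kappa.$$

*Dividing the height.* From $(k,l)$, repeatedly remove $q$ V-boxes or $p$ H-boxes until the remaining height $Y'$ lies in $[3C_0g,(3C_0+2)g]$. This is possible because each removal takes at most $2g$, and some removal is available whenever the remaining height exceeds $g+p$.

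Suppose there are $m_V$ removals of the first kind and $m_H$ of the second. Put $K=m_V+m_H$, and let $m$ be whichever of $m_V,m_H$ belongs to the short kind of column. Then

$$Y=(Kh-m|\delta|)+Y'+\psi(k).$$

We fill a band of height $Kh-m|\delta|$ and a strip of height $Y'$, and leave the height $\psi(k)$ empty.

Since $K\le2Y/g$, we have $K|\delta|=O(Y/n)$. Also $m_Vg=ak+O(g)$ and $Kg=Y+O(gY/n)$. Therefore

$$\frac{m_V}K=\frac{ak}Y+O(g/n),\qquad \frac{m_H}K=1-\frac{ak}Y+O(g/n).\tag{7}$$

*The band.* Distribute $K$ layers between the chosen partitions of $X$ in the proportions of the basic solution, rounding in favor of the smaller slack. We have $1/K=O(g/n)$, and every slack is less than 1. By the constraint in (1), the average fractions of the width taken by H-columns and V-columns are, respectively,

$$1-\frac{ak}Y\pm\sigma+O(g/n)\qquad\text{and}\qquad \frac{ak}Y\mp\sigma+O(g/n).\tag{8}$$

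H-columns are short when $\delta\ge0$, and V-columns are short otherwise. In both cases, (7) and (8) give

$$\sum_ru_r-mX=KX\big(\sigma+O(g/n)\big).\tag{9}$$

The implied constant here does not depend on $C_2$, and it stays bounded as $C_3$ increases. For large $C_2$, the right side is at least $4aK$. By Lemma 9, the layers fit in the band.

A layer with slack $\varphi_r$ covers area $h(X-\varphi_r)-|\delta|u_r$. The waste in the band is thus

$$h\sum_r\varphi_r+|\delta|\Big(\sum_ru_r-mX\Big).$$

The first term is at most $Kh\,\mathbb E\varphi\le Y\,\mathbb E\varphi+K|\delta|=Y\,\mathbb E\varphi+O(\kappa)$. By (9), the second term is

$$O\Big(\frac an\cdot\frac Yg\cdot X\cdot\frac gn\Big)=O(\kappa a).$$

*The strip.* The height $Y'$ has a perfect partition, so Lemma 8 fills the strip with waste at most $\beta(X,Y';a)+O(a)$. The difference

$$Y-Y'=Kg-m_H\delta+\psi(k)$$

is within $O(\kappa)$ of a multiple of $a$. Hence $\beta(X,Y';a)=\beta+O(\kappa a)$.

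Adding the empty area $X\psi(k)$, the total waste is at most

$$Y\,\mathbb E\varphi+X\psi(k)+\beta+O(\kappa a)=S(\pm\sigma)+\beta+O(\kappa a).$$

Inequality (6) completes the proof. □

**Corollary 2.** *The gap $U-N$ is bounded by an absolute constant on all instances with $X/Y\le2$. If $a/b$ is irrational with partial quotients at most $A$, the gap is $O(A)$ on all pallets.*

**Proof.** The first statement is immediate. For the second, the next convergent denominator is at most $(A+1)q$, so $Y/(aq)\le C_1(A+1)$. □

## 8. The algorithm and its complexity

The proof of Theorem 1 gives the following algorithm.

```
Compute the convex hulls of the partitions of X and of Y
Compute λ*, the bound U, and the convergent p/q
Build the first placement of Section 7
If Y ≥ C3·q·a
    Find a basic optimal solution for S(±σ)
    Divide the pallet into a band and a strip
    Fill the band by Lemma 9 and the strip by Lemma 8
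Return U and the larger placement built
```

A placement can contain exponentially many boxes, so it has to be returned in compact form.

**Theorem 2.** *For an integer instance with $Y\ge a$, the algorithm runs in time polynomial in the binary length of the input. It returns $U$ and a placement of at least $U-C\,X/Y$ boxes. The placement is given as polynomially many homogeneous blocks and at most one band, any layer of which can be computed from its index in polynomial time.*

**Proof.** The number of boxes follows from the proof of Theorem 1.

The partitions of a side are the integer points of a rational triangle. Their convex hull can be computed in polynomial time (Harvey, 1999). The objective and constraint of (1) are affine in the partitions, so the vertices of the upper hulls suffice for (1) and for $G$. This gives $\lambda^*$, $U$ and the basic solution. Euclid's algorithm gives the convergents. The integer in Lemma 2 is found by testing a bounded number of residues of $ip$ modulo $q$.

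The leveling pattern has $T=O(\log 2q)$ stages. Its cut points and heights are rational numbers of polynomial length. Each of its layers consists of $O(T)$ runs of equal columns, whose lengths are found by division.

When a layer is lowered, assign each column to the leftmost highest step beneath it. This assignment is monotone from left to right, so the number of steps in the profile grows by at most the number of runs. Each profile therefore has $O(T^2)$ steps, and the pattern has $O(T^3)$ homogeneous blocks.

The band uses at most two partitions. List the layers with $u_r>4a$ by partition, and take $w_r=u_r-4a$ until the sum reaches $mX$, shortening the last length if necessary. Then $s_r$ is piecewise linear in $r$ with a bounded number of pieces. It determines the core, the profile $P_r$, and the $O(1)$ blocks of layer $r$. □

## 9. A divisibility obstruction

The error in Theorem 1 need not vanish for most large pallets, even when the box is fixed. The reason resembles the Single Perfect Partition bound of Martins and Dell (2008), which builds on Nelissen (1995). Very small waste forces a congruence on the number of boxes of each orientation, and the two congruences may be incompatible.

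**Theorem 3.** *Let $b=1$, and let $a>1$ be a quadratic irrational. There is a $\gamma>0$ such that, for all large $n$, the pallets with $n\le Y\le X\le2n$ and $N<U$ form a set of area at least $\gamma n^2$.*

**Proof.** Constants in $O(\cdot)$ may now depend on $a$. Fix a sufficiently small $\varepsilon>0$, and then let $n$ be large. There are integers $c_0,c_1,c_2$ with $c_2\ne0$ and

$$c_2a+c_1+c_0/a=0.\tag{10}$$

*A family of pallets.* Consider $X=ia+j+x$ and $Y=ka+l+y$, where $0\le x,y\le\varepsilon/n$ and

$$ia,\ j\in[0.9n,(0.9+\varepsilon)n],\qquad ka,\ l\in[0.7n,(0.7+\varepsilon)n].$$

Require also that $ka\bmod1\in[0,\varepsilon/2]$ and $l\bmod a\in[\varepsilon^2,\frac32\varepsilon^2]$.

By equidistribution, each side has at least a constant times $n^2$ admissible pairs, with the constant depending on $\varepsilon$. The number $a$ has bounded partial quotients, so distinct pairs give lengths $\Omega(1/n)$ apart. The family therefore has area at least $\gamma_1n^2$ for some $\gamma_1=\gamma_1(\varepsilon)>0$. For each of its members there are integers $K,L$ with

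$$0\le Y-L\le\varepsilon,\qquad s:=Y-Ka\in[\varepsilon^2,2\varepsilon^2].$$

The next two steps also apply after $X$ is increased by an integer $0\le z\le Z$, where $Z=Z(\varepsilon)$ is fixed below.

*The value of the bound.* Apply Lemma 2 with a convergent denominator that is a small multiple of $n$. Each side has partitions of slack $O(1/n)$ in which the lengths $a$ take a share at most $1/4$, and others in which they take at least $3/4$. Hence $S(\pm1/2)=O(1)$. As in Lemma 5, it also follows that $\lambda^*=O(n^{-2})$, and that $c,d=O(1/n)$ for $\lambda\in\{0,\lambda^*\}$.

The defining partitions of the pallet show that $S(\sigma)=O(\varepsilon)$ for some $|\sigma|\le2\varepsilon$. Convexity gives $S=O(\varepsilon)$. Moreover, $\beta\le as=O(\varepsilon)$. By (2), there is a constant $D=D(a)$ such that

$$aB(0),\ aB(\lambda^*)\ \ge\ XY-D\varepsilon.$$

Suppose that

$$XY\bmod a\in[D\varepsilon,2D\varepsilon].\tag{11}$$

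Then $U\ge\lfloor XY/a\rfloor$, so $N=U$ would require a placement with waste $O(\varepsilon)$.

*The congruences.* Take such a placement, with $N_H$ H-boxes and $N_V$ V-boxes. For $y_0\in(\varepsilon,1)$, exactly $L$ horizontal lines at heights in $y_0+\mathbb Z$ cross the pallet. By averaging, some generic $y_0$ leaves total uncovered length $O(\varepsilon)$ on these lines. Each H-box covers length exactly $a$ on them, and each V-box covers an integer length. Thus

$$aN_H\equiv LX+O(\varepsilon)\pmod 1.$$

The same argument with $K$ lines at spacing $a$ gives

$$N_V/a\equiv KX/a+O(\varepsilon)\pmod 1.$$

By (10), $c_2aN_V\equiv-c_0N_V/a\pmod 1$. Since $a(N_H+N_V)=XY+O(\varepsilon)$, we obtain

$$\Phi:=c_2XY-c_2LX+c_0KX/a\equiv O(\varepsilon)\pmod1.\tag{12}$$

*Violating them.* By (10), increasing $X$ by 1 translates the point $(XY/a,\Phi)$ by $s(1/a,c_2)$ modulo $\mathbb Z^2$. This direction has irrational slope, so it defines a dense line on the torus. The steps have length of order $\varepsilon^2$.

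Consequently, there is a $Z(\varepsilon)$ such that every member of the family has a shift $z\le Z$ for which (11) holds and $\Phi\bmod1\in[1/3,2/3]$. For small $\varepsilon$ this contradicts (12), so the shifted pallet has $N<U$. The shifted pallets cover area at least $\gamma_1n^2/(Z+1)$. □

## 10. Conclusions

On pallets of bounded aspect ratio, PLP can be solved to within a constant number of boxes in polynomial time, uniformly over all boxes. To that accuracy, waste has only two sources, and they add. One is the slack of one-dimensional partitions, measured by $S$. The other is Barnes' term $\beta$.

Our constant is far larger than the gap of one box observed on small instances, and we have not tried to reduce it. We do not obtain a constant error for arbitrarily elongated pallets with arbitrary boxes. The complexity of finding $N$ exactly also remains open, although for bounded $X/Y$ it now amounts to choosing among a bounded number of known consecutive integers.
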